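# Positivity-preserving schemes for nonlinear filtering problems with correlated noise: the minimal number of unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

When the signal and observation noises are independent, the Duncan–Mortensen–Zakai (DMZ) equation can be approximated by linear recursions with nonnegative matrices whose size does not depend on the time step $\delta$. This paper determines the cost of such positive schemes when the noises are correlated. Let $G$ be the nondegenerate coefficient of the signal's own noise and $\rho\not\equiv0$ the coefficient of the shared noise. Put $\bar\kappa=\sup_x\operatorname{tr}\big(\rho^\top(GG^\top+\rho\rho^\top)^{-1}\rho\big)$ and $r=\lceil\bar\kappa\rceil$. Any fixed mean $L^1$ accuracy is attained with $O(\delta^{-r/2})$ unknowns by a positive scheme that is mean-square stable in $\ell^1$. For a short horizon, a suitably concentrated initial density and a small fixed tolerance, this order is necessary among uniformly stable positive schemes. For such data, every positive scheme needs at least a positive power of $1/\delta$, so positive semi-discrete schemes cannot converge. Stability cannot be dropped from the sharp law: if $\bar\kappa>2$ is not an integer, unstable positive schemes attain any fixed accuracy with an exponent strictly below $r/2$.

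## 1 Introduction

In nonlinear filtering, a hidden diffusion $x_t$ is inferred from a noisy observation path $y$. The unnormalized conditional density solves a linear stochastic PDE, the DMZ equation [2]. Since the solution is a density, one would like its approximation to be nonnegative. For independent noises this is classical. One replaces the signal by a finite Markov chain and runs its Wonham filter [3, 4]. The resulting linear system preserves positivity, and the time step can be refined on a fixed set of states.

With correlated noise, the observation also transports the density. Available methods include splitting [5] and Galerkin approximation [6]. Meng, Yau and Zhang [1] use finite differences to obtain a system
$$d\mathbf U=\mathbf L_0\mathbf U\,dt+\sum_{j=1}^d\mathbf L_j\mathbf U\,dy^j_t, \tag{1.1}$$
compress it in tensor train (TT) format, and analyze a Milstein scheme as $\delta\to0$ on a fixed mesh. Their system does not preserve positivity.

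The difficulty is already visible in one dimension with constant $G,\rho$ and no drift or sensor function. The explicit three-point Milstein stencil has off-diagonal weights
$$\frac{G^2\delta+\rho^2(\Delta y)^2\pm\rho\,\Delta y\,\Delta x}{2(\Delta x)^2}.$$
These are nonnegative for all $\Delta y$ only if $(\Delta x)^2\le4G^2\delta$. This suggests that positivity costs $\delta^{-d/2}$ unknowns when $\rho$ is invertible. We ask what it costs when the matrices may be chosen freely.

Some related obstructions are known. Monotone schemes for pathwise equations are constructed by regularizing the driving path [7]. With correlated noise, the joint law of the signal and observation paths is singular with respect to the product of its marginals [8]. Streaming algorithms need $\Omega(\log n)$ bits to estimate a sum of $n$ random signs [9, 10], and direct sum versions of this bound hold [11]. Separations between real and nonnegative TT-ranks appear in [12]. To our knowledge, no lower bound covering all positive schemes for the DMZ equation has been given.

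The answer is governed by the sum $\kappa(x)$ of the squared canonical correlations between the signal noise and the observation noise, defined in (2.3). Suppose that Assumption 2.1 holds and $\bar\kappa=\sup\kappa>0$, and put $r=\lceil\bar\kappa\rceil$. Our contributions are as follows.

- For any initial density, horizon and accuracy, we construct a stable positive scheme with $O(\delta^{-r/2})$ unknowns (Theorem 3.3). If $\bar\kappa\le1$, the exponent is $1/2$ in every dimension, even for invertible $\rho$.
- We prove the matching lower bound for stable positive schemes, for short horizons, concentrated initial densities and small fixed tolerances (Theorem 4.3). The matrices may be dense, time dependent, and arbitrary functions of the observation path within a step.
- For such data, concentrated near $x^*$, we prove a lower bound of order $\delta^{-\kappa(x^*)/100}$ without any stability assumption. Hence positivity-preserving systems of the form (1.1) cannot converge (Theorem 5.1 and Corollary 5.2).
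- If $\bar\kappa>2$ is not an integer, we show that giving up stability saves a power of $\delta$ (Theorem 5.4).

The construction follows only $r$ randomly selected directions of the observation at a time, and lets the selection error play the role of the signal's own noise. Sampling singular directions is a familiar device in other settings [13]. The sharp lower bound is a discrete relative of Krylov's estimate [14]. Its potential function is the maximal covariance used by De Meyer and Gensbittel to measure the variation of martingales [15, 16]. The bound without stability adapts the information measure of [9] to hidden states that may anticipate the observations. The unstable schemes use random obstacles with inverse-square correlations, in the spirit of the singular Anderson model of Mueller and Tribe [17], and the second moment method for directed polymers [18].

Section 2 defines positive schemes. Section 3 gives the construction, and Section 4 the matching lower bound. Section 5 treats schemes without stability. Section 6 evaluates the exponents for the test problems of [1].

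## 2 Preliminaries

### 2.1 DMZ equation

Consider the model
$$dx_t=f(x_t)dt+G(x_t)dv_t+\rho(x_t)dw_t,\qquad dy_t=h(x_t)dt+dw_t,\quad y_0=0, \tag{2.1}$$
with $x_t,y_t\in\mathbb R^d$. Here $v,w$ are independent standard Brownian motions, independent of $x_0$, and $x_0$ has density $u_0$. Let $\mathsf W$ be Wiener measure. We write $\widetilde{\mathbb E}$ for expectation when $y$ has law $\mathsf W$ and is independent of all other noise sources.

**Assumption 2.1.** The coefficients are locally Lipschitz, $GG^\top$ is everywhere positive definite, and $x_t$ does not explode. For every $u_0$ and $T$, the law of $(y|_{[0,T]},x_T)$ has a density $u(T)$ with respect to $\mathsf W(dy)\,dx$.

The last condition says that the unnormalized conditional density exists. It is automatic for smooth coefficients, by localization, Girsanov's theorem and the diffeomorphism property of stochastic flows. This density is the solution of the DMZ equation that we approximate:
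$$du=\Big(\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}u)-\operatorname{div}(fu)\Big)dt+\sum_j\Big(h_ju-\sum_i\partial_i(\rho_{ij}u)\Big)dy^j_t, \tag{2.2}$$
where $a=GG^\top+\rho\rho^\top$. Define
$$\kappa(x)=\operatorname{tr}\big(\rho^\top a^{-1}\rho\big)(x)\in[0,d). \tag{2.3}$$

### 2.2 Positive schemes

Let $\delta=T/n$, and let $\mathbf y_k=(y_{(k-1)\delta+t}-y_{(k-1)\delta})_{0\le t\le\delta}$, with endpoint $\Delta y_k$. A *positive scheme with $N$ unknowns* is a recursion
$$\mathbf U_k=\mathbf P_k(\mathbf y_k)\mathbf U_{k-1}\quad(1\le k\le n),\qquad \hat u=\sum_{s=1}^N\mathbf U_n(s)\varphi_s. \tag{2.4}$$
Here $\mathbf U_0$ is a probability vector, the $\varphi_s$ are probability densities, and the $\mathbf P_k$ are measurable $N\times N$ matrix functions with nonnegative entries. All of them may depend on the model, $u_0$, $T$ and $\delta$. Thus $\hat u$ is a tensor train in the variables $\mathbf y_1,\dots,\mathbf y_n,x$, with nonnegative cores and rank $N$.

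The error of the scheme is
$$\mathrm{Err}=\widetilde{\mathbb E}\,\|\hat u-u(T)\|_{L^1}.$$
For bounded $h$, this equals the mean relative $L^1$ error under the original measure.

The scheme is *$K$-stable*, with $K\ge0$, if
$$\widetilde{\mathbb E}\,\|\mathbf P_k\mathbf U\|_1^2\le(1+K\delta)\|\mathbf U\|_1^2\qquad\text{for all }k\text{ and }\mathbf U. \tag{2.5}$$
By Minkowski's inequality, this means that every column sum has second moment at most $1+K\delta$. The scheme is *conservative* if every column sum has mean one. For bounded $h$, the exact solution operator of (2.2) has the corresponding two properties.

### 2.3 Notation and standard facts

We use Euclidean and Frobenius norms $|\cdot|$, the total variation norm $\|\cdot\|$ for measures, and the $L^2$ norm $\|\cdot\|_2$ for random vectors. The projection onto the centered ball of radius $L$ is $\pi_L$, and $\Gamma$ is the standard Gaussian law on $\mathbb R^d$. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ use natural logarithms. Constants $c,C$ never depend on $\delta$.

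**Diffusion approximation** [19, Ch. 7, §4]. Consider an SDE with bounded Lipschitz coefficients, and Markov chains with time step $\tau\to0$ whose initial laws converge to that of the SDE. Suppose that, uniformly in the state, the first and second moments of one step equal $\tau$ times the drift and the diffusion matrix up to $o(\tau)$, and that the fourth moments are $o(\tau)$. Then the interpolated chains converge in law to the solution.

**Talagrand's inequality** [20]. The quadratic Wasserstein distance satisfies $W_2^2(\mu,\Gamma)\le2\,\mathrm{KL}(\mu\|\Gamma)$ for every probability measure $\mu$.

## 3 Construction of a stable positive scheme

Fix a closed cube $\mathcal D$, an integer $1\le r\le d$ and a number $\nu\in[0,1]$ such that
$$(1+\nu)\kappa\le r,\qquad(1+\nu)\rho\rho^\top\le a\qquad\text{on }\mathcal D. \tag{3.1}$$
If $\kappa\le r$ on $\mathcal D$, then $\nu=0$ is admissible. Positive $\nu$ is needed only in Section 5.2. Let $p_{\mathcal D}$ be the probability that $x_t\notin\mathcal D$ for some $t\le T$.

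**Localization.** Compose all coefficients with the projection onto $\mathcal D$. They become bounded and Lipschitz, and (3.1) holds everywhere. By Girsanov's theorem, the new law of $(y,x_T)$ is $\mu(y;dx)\mathsf W(dy)$, where $\mu(\psi)=\widetilde{\mathbb E}[Z_T\psi(x_T)\mid y]$, $Z_0=1$ and
$$dx=b\,dt+G\,dv+\rho\,dy,\qquad d\log Z=h\cdot dy-\tfrac12|h|^2dt,\qquad b=f-\rho h. \tag{3.2}$$
The two models agree until the signal leaves $\mathcal D$. Therefore
$$\widetilde{\mathbb E}\,\|\mu-u(T)\,dx\|\le2p_{\mathcal D}. \tag{3.3}$$

**Lemma 3.1.** *For every $x$ and $\tau\in(0,1)$, there are an orthonormal basis $(e_j)$, vectors $(c_j)$ and a random set $J\subset\{1,\dots,d\}$ with $|J|\le r$ such that $B=\sum_{j\in J}c_je_j^\top$ satisfies*
$$(1+\nu)\mathbb E BB^\top=a(x),\qquad|\mathbb EB-\rho(x)|\le C\tau^{1/4},\qquad\mathbb E|B|^4\le C\tau^{-1/2}.$$
*The constant $C$ is independent of $x$ and $\tau$.*

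**Proof.** Take a singular value decomposition $\sqrt{1+\nu}\,a^{-1/2}\rho=\sum_js_j\tilde e_je_j^\top$. By (3.1), $s_j\le1$ and $\sum s_j^2\le r$. Put
$$p_j=(1-\sqrt\tau)s_j^2+\sqrt\tau\,r/d,\qquad c_j=\big((1+\nu)p_j\big)^{-1/2}a^{1/2}\tilde e_j.$$
The vector $p$ lies in $\{p\in[0,1]^d:\sum p_j\le r\}$. The vertices of this polytope are indicators of sets of size at most $r$, so there is a random such set with $\mathbb P(j\in J)=p_j$.

The first claim follows from orthonormality. The second follows from $|\sqrt{p_j}-s_j|\le\tau^{1/4}$. The third follows from $|B|^2\le C\tau^{-1/2}$ and $\mathbb E|B|^2\le\operatorname{tr}a$. $\square$

**The coarse chain.** Let $\tau=T/m$. Write $[x]=\tau^2\lfloor\tau^{-2}x+\vartheta\rfloor$, where $\vartheta$ is uniform on $[0,1)^d$ and is drawn afresh at each use. Let $\Delta_i$ denote an increment over $[i\tau,(i+1)\tau]$. Starting from $X_0=[x_0]$ and $Z^{(0)}=1$, set
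$$X_{i+1}=\big[X_i+\tau b(X_i)+B_i(\Delta_iy+\sqrt\nu\,\Delta_iv)\big],\qquad Z^{(i+1)}=Z^{(i)}e^{h(X_i)\cdot\Delta_iy-\frac\tau2|h(X_i)|^2}.$$
Here $B_i$ is a fresh sample from Lemma 3.1 at the point $X_i$. Define $\mu_m(\psi)=\widetilde{\mathbb E}[Z^{(m)}\psi(X_m)\mid y]$.

**Lemma 3.2.** *For every Gaussian density $\varphi$, we have $\widetilde{\mathbb E}\|\varphi*\mu_m-\varphi*\mu\|_{L^1}\to0$ as $m\to\infty$.*

**Proof.** Run two copies of the chain with the same $y$ and otherwise independent randomness. By Lemma 3.1, uniformly in the current state and up to $o(\tau)$,
$$\operatorname{Cov}(\Delta X)=\tau a(X),\qquad\operatorname{Cov}(\Delta X,\Delta y)=\tau\rho(X),\qquad\operatorname{Cov}(\Delta X,\Delta X')=\tau\rho(X)\rho(X')^\top.$$
The mean of $\Delta X$ is $\tau b(X)+O(\tau^2)$, and its fourth moment is $O(\tau^{3/2})$. The moments involving $\log Z$ follow because its increment is affine in $\Delta y$. By diffusion approximation, $(y,X,\log Z,X',\log Z')$ converges in law to $y$ together with two solutions of (3.2) that are conditionally independent given $y$.

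Since $h$ is bounded, every moment of $Z^{(m)}$ is bounded in $m$. Hence, for bounded continuous $\psi$ and $\Psi$,
$$\widetilde{\mathbb E}\,\mu_m(\psi)^2\to\widetilde{\mathbb E}\,\mu(\psi)^2,\qquad\widetilde{\mathbb E}[\mu_m(\psi)\Psi(y)]\to\widetilde{\mathbb E}[\mu(\psi)\Psi(y)].$$
Weak convergence and convergence of norms give $\mu_m(\psi)\to\mu(\psi)$ in $L^2(\mathsf W)$. In particular, $\varphi*\mu_m(x)\to\varphi*\mu(x)$ in $L^2(\mathsf W)$ for each $x$. Both sides are probability densities with respect to $\mathsf W(dy)dx$, so Scheffé's lemma completes the proof. $\square$

**The fine chain.** A scheme with step $\delta\ll\tau$ does not see $\Delta_iy$ at once. It must accumulate this increment, but only in the $r$ selected directions. Fix $\sigma\in(0,1)$ and put $n_i=\lfloor in/m\rfloor$.

> **Algorithm 1.** Start from $X=[x_0]$. For each block $i=0,\dots,m-1$:
>
> 1. At time $n_i$, draw $J$ from Lemma 3.1 at $X$, and enlarge it by a fixed rule to a set $J^+$ of exactly $r$ indices. Draw the counter $z=(z^j)_{j\in J^+}$ uniformly from $(\sigma\sqrt\delta\,\mathbb Z\cap[-\sigma,\sigma])^r$.
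> 2. For $k=n_i+1,\dots,n_{i+1}$, add to each $z^j$ the multiple of $\sigma\sqrt\delta$ nearest to $e_j\cdot(\Delta y_k+\sqrt\nu\,\Delta v_k)$.
> 3. At time $n_{i+1}$, replace $X$ by $\big[X+\tau b(X)+\sum_{j\in J}c_jz^j\big]$.
>
> If a coordinate of $X$ or $z$ ever exceeds $1/\sigma$ in modulus, move to an absorbing state $\dagger$.

Apart from $\dagger$, the state after all operations at time $k$ is $(X,J,z)$ for $k<n$, and $X$ for $k=n$. Let $\mathbf U_0$ be the initial law. Define $\mathbf P_k(s',s)$ as the transition probability from $s$ to $s'$ given $\Delta y_k$, multiplied by
$$\exp\big(h(X)\cdot\Delta y_k-\tfrac\delta2|h(X)|^2\big). \tag{3.4}$$
Here $X$ is the position in $s$, and the factor is one for $s=\dagger$. The output density is $\varphi(\cdot-X)$, with the convention $X=0$ at $\dagger$. If $\hat Z$ is the product of the factors (3.4) and $\hat X$ is the final position, then $\hat u=\widetilde{\mathbb E}[\hat Z\varphi(\cdot-\hat X)\mid y]$.

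**Theorem 3.3.** *Let Assumption 2.1 and (3.1) hold, and let $u_0$, $T$ and $\varepsilon>0$ be given. One can choose $\varphi$, $m$ and an arbitrarily small $\sigma$ so that, for all small $\delta$, this scheme is positive, conservative and $K$-stable with $K=2\max_{\mathcal D}|h|^2$, and*
$$N\le C\delta^{-r/2},\qquad\mathrm{Err}\le\varepsilon+2p_{\mathcal D}.$$

**Proof.** The number of labels $(X,J)$ is independent of $\delta$, and the counter takes $O(\delta^{-r/2})$ values. Each column sum equals (3.4). It has mean one and second moment $e^{\delta|h(X)|^2}\le1+K\delta$ for small $\delta$.

Choose a centered Gaussian $\varphi$ with $\widetilde{\mathbb E}\|\varphi*u(T)-u(T)\|_{L^1}\le\varepsilon/3$. Then choose $m$ so that the quantity in Lemma 3.2 is at most $\varepsilon/3$. By (3.3), it remains to show that $\widetilde{\mathbb E}\|\hat u-\varphi*\mu_m\|_{L^1}\to0$ as $\sigma,\delta\to0$.

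Couple the two chains by using the same $x_0,y,v,\vartheta$, and the same $J$ while their positions agree. The rounding errors in step 2 are independent from step to step, centered by symmetry, and bounded by $\sigma\sqrt\delta$. At the end of a block, $z^j$ therefore differs from $e_j\cdot(\Delta_iy+\sqrt\nu\Delta_iv)$ by $O(\sigma+\sqrt\delta)$ in $L^2$. Because $\vartheta$ is uniform, equal positions remain equal after the block with probability tending to one. The probability of reaching $\dagger$ tends to zero by Doob's inequality and tightness of the $X_i$.

Induction over the $m$ blocks shows that $\hat X=X_m$ with probability tending to one, and that $\hat Z\to Z^{(m)}$ in probability. Both weights have mean one, so they also converge in $L^1$. This proves the claim. $\square$

**Remark 3.4.** The constant $C$ includes the size of the coarse spatial grid. The theorem concerns the dependence on $\delta$ and does not remove the curse of dimensionality.

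## 4 Lower bound for stable schemes

Fix $x^*$ with $\kappa^*:=\kappa(x^*)>0$. We consider data satisfying
$$T\le T_0,\qquad\operatorname{supp}u_0\subset\{|x-x^*|\le T\}. \tag{4.1}$$

### 4.1 Reduction to a hidden chain

A *hidden chain* is a random sequence $S_0,\xi_1,S_1,\dots,\xi_n,S_n$, with $S_k\in\{1,\dots,N\}$ and bounded $\xi_k\in\mathbb R^d$, such that the variables before and after $S_k$ are conditionally independent given $S_k$. Write
$$Y_k=\xi_1+\dots+\xi_k,\qquad p_{k,s}=\mathbb P(S_{k-1}=s),\qquad\Gamma_{k,s}=\operatorname{Law}(\xi_k\mid S_{k-1}=s).$$
States of probability zero are ignored. A state may carry information about future increments.

**Lemma 4.1.** *Let Assumption 2.1 hold and let $\gamma\in(0,1)$. There are $\varepsilon_0=\varepsilon_0(d,\gamma)>0$ and $T_0>0$ with the following property. For data (4.1), every positive scheme with $N$ unknowns and $\mathrm{Err}\le\varepsilon_0$ yields a hidden chain with $N$ states and a function $g$ such that:*

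*(a) $(\xi_k)$ can be coupled with an i.i.d. sequence of law $\Gamma$ so that the two sequences coincide with probability at least $1-\gamma$;*

*(b) $\mathbb E|g(S_n)-Y_n|^2\le(d-\kappa^*+\gamma)n$;*

*(c) if the scheme is $K$-stable, then $\sum_{k,s}p_{k,s}W_2^2(\Gamma_{k,s},\Gamma)\le2KT+3$.*

The proof is in Appendix A. For such a chain, define
$$\beta_k=\mathbb E[g(S_n)-(Y_n-Y_k)\mid S_k],\qquad M_k=\beta_k-Y_k.$$
Then $M_k$ is the conditional expectation of $g(S_n)-Y_n$ given the history up to $S_k$. It is therefore a martingale, and
$$\sum_{k=1}^n\mathbb E|M_k-M_{k-1}|^2\le(d-\kappa^*+\gamma)n. \tag{4.2}$$

### 4.2 Counting the states

Let $\mathsf U$ be the uniform law on the unit ball of $\mathbb R^d$. The next lemma is the source of the integer in the exponent.

**Lemma 4.2.** *Let $1\le r\le d$ be an integer and $\gamma\in(0,1)$. Suppose that $\zeta\sim\Gamma$ and $\mathbb E|D-\zeta|^2\le d-r+1-\gamma$. Let $\mu$ be a probability measure with $p\mu\le\mathsf U$, where $p>0$. Then $D$ can be coupled with $\Theta\sim\mu$ so that*
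$$\mathbb E\langle D-\mathbb ED,\Theta\rangle\ge c(d,\gamma)\,p^{1/r}.$$

**Proof.** Bessel's inequality gives $|\mathbb E[D\zeta^\top]-I|^2\le d-r+1-\gamma$. Since $\|D\|_2\le2\sqrt d$, there are $L$ and $s_0\in(0,1)$, depending only on $d$ and $\gamma$, such that $A=\mathbb E[D(\pi_L\zeta)^\top]$ satisfies
$$|A-I|^2\le(d-r+1)(1-s_0)^2.$$
The matrix $A$ has at least $r$ singular values of size at least $s_0$. Otherwise $d-r+1$ orthonormal vectors $e$ would satisfy $|(A-I)e|>1-s_0$, contradicting the last bound.

Let $e_1,\dots,e_r$ be the corresponding right singular vectors, and put $\phi_i=\langle\pi_L\zeta,e_i\rangle/L$. Then $|\phi_i|\le1$ and $\mathbb E\phi_i=0$. The vectors $v_i=\mathbb E[D\phi_i]=Ae_i/L$ are orthogonal and have length at least $s_0/L$.

Let $\Pi$ be the orthogonal projection onto their span, and let $\bar\Theta$ be the mean of $\mu$. From $p\mu\le\mathsf U$ we get $\mathbb P(|\Pi(\Theta-\bar\Theta)|\le t)\le C_dt^r/p$. Hence $\mathbb E|\langle v_i,\Theta-\bar\Theta\rangle|\ge cp^{1/r}$ for some $i$.

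Let $\chi$ be the sign of $\langle v_i,\Theta-\bar\Theta\rangle$, and put $\psi=(\chi-\mathbb E\chi)/2$. Couple $(D,\zeta)$ and $\Theta$ by the density $1+\phi_i\psi$ with respect to the product law. This density is nonnegative and preserves both marginals. Under it,
$$\mathbb E\langle D-\mathbb ED,\Theta\rangle=\Big\langle v_i,\int\Theta\,\psi\,d\mu\Big\rangle=\tfrac12\mathbb E|\langle v_i,\Theta-\bar\Theta\rangle|.\qquad\square$$

**Theorem 4.3.** *Let Assumption 2.1 hold, $\kappa^*>0$ and $r=\lceil\kappa^*\rceil$. There are $\varepsilon_0,c>0$, depending only on $d$ and $\kappa^*$, and $T_0>0$ such that the following holds for data (4.1) and all $K$ and $\delta$. Every $K$-stable positive scheme with $\mathrm{Err}\le\varepsilon_0$ satisfies*
$$N\ge c\,\big(\delta(K+1/T)\big)^{-r/2}.$$

**Proof.** Apply Lemma 4.1 with $\gamma=(\kappa^*-r+1)/4$, and put $H=2KT+3$. We must show that $N\ge c(n/H)^{r/2}$. Since $N\ge1$, we may assume that $n/H$ is large.

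Using fresh randomness at each step, couple $\xi_k$ optimally with $\zeta_k\sim\Gamma$, conditionally on $S_{k-1}$. Each $\zeta_k$ is independent of the preceding history, and
$$\sum_k\mathbb E|\xi_k-\zeta_k|^2\le H,\qquad\sum_k\mathbb E|\xi_k-\zeta_k|\le\sqrt{nH}. \tag{4.3}$$

Let $D_k=\beta_k-\beta_{k-1}$, so that $M_k-M_{k-1}=D_k-\xi_k$. By (4.2), (4.3) and Minkowski's inequality,
$$\sum_k\mathbb E|D_k-\zeta_k|^2\le\Big(\sqrt{(d-r+1-3\gamma)n}+\sqrt H\Big)^2\le(d-r+1-2\gamma)n.$$
Call $(k,s)$ *active* if $\mathbb E[|D_k-\zeta_k|^2\mid S_{k-1}=s]\le d-r+1-\gamma$. Markov's inequality gives
$$\sum_{\text{active}}p_{k,s}\ge\gamma n/d. \tag{4.4}$$

Let $\Phi_k$ be the maximum of $\mathbb E\langle\beta_k,\Theta\rangle$ over all couplings of $S_k$ with $\Theta\sim\mathsf U$. Take an optimal coupling at time $k-1$, and let $\mu_s$ be the law of $\Theta$ given $S_{k-1}=s$. Then $\sum_sp_{k,s}\mu_s=\mathsf U$.

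Given $S_{k-1}=s$, couple $\mu_s$ with the next step of the chain. Use Lemma 4.2 if $(k,s)$ is active, and the independent coupling otherwise. The result is an admissible coupling at time $k$. Since $\mathbb E[D_k\mid S_{k-1}]=\mathbb E[\xi_k-\zeta_k\mid S_{k-1}]$ and $|\Theta|\le1$,
$$\Phi_k\ge\Phi_{k-1}-\mathbb E|\xi_k-\zeta_k|+c\sum_{s:\,(k,s)\text{ active}}p_{k,s}^{1+1/r}.$$

The independent coupling shows that $\Phi_0\ge0$. By Lemma 4.1(b) and (4.3), $\Phi_n\le\mathbb E|g(S_n)|\le2\sqrt{dn}+\sqrt{nH}$. There are at most $nN$ active pairs. Summing over $k$ and using Hölder's inequality and (4.4), we obtain
$$C\sqrt{nH}\ge\sum_{\text{active}}p_{k,s}^{1+1/r}\ge\frac{(\gamma n/d)^{1+1/r}}{(nN)^{1/r}}.$$
Thus $N^{1/r}\ge c\sqrt{n/H}$. $\square$

The two bounds together give the exact order.

**Theorem 4.4.** *Let Assumption 2.1 hold, $\bar\kappa=\sup\kappa>0$ and $r=\lceil\bar\kappa\rceil$. There are a smooth compactly supported $u_0$ and numbers $T,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every sufficiently large fixed $K$, the least number of unknowns of a $K$-stable positive scheme with $\mathrm{Err}\le\varepsilon$ is of exact order $\delta^{-r/2}$ as $\delta\to0$.*

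**Proof.** Apply Theorem 4.3 at a point where $\kappa(x^*)>r-1$. Apply Theorem 3.3 with $\nu=0$, tolerance $\varepsilon/2$, and a cube with $p_{\mathcal D}\le\varepsilon/4$. $\square$

**Remark 4.5.** Let $\mathrm{Err}'$ be the mean $L^1$ distance between the *normalized* densities under the original measure. The triangle inequality gives
$$\mathrm{Err}'\le2\,\mathrm{Err},\qquad\mathrm{Err}\le\mathrm{Err}'+\widetilde{\mathbb E}\big|\|\hat u\|_{L^1}-\|u(T)\|_{L^1}\big|.$$
For a conservative $K$-stable scheme, the last term is at most $(e^{KT}-1)^{1/2}+\|\operatorname{Law}(y)-\mathsf W\|$. For data (4.1), this tends to zero with $T$. Hence, for conservative schemes, Theorem 4.3 also holds under the hypothesis $\mathrm{Err}'\le\varepsilon_0/2$, with $T_0$ now depending on $K$.

## 5 Positive schemes without stability

### 5.1 A polynomial lower bound

**Theorem 5.1.** *Let Assumption 2.1 hold and $\kappa^*>0$. There are $\varepsilon_0,T_0,n_0>0$ such that, for data (4.1) and $n\ge n_0$, every positive scheme with $\mathrm{Err}\le\varepsilon_0$ satisfies $N\ge n^{\kappa^*/100}$.*

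**Proof.** Fix $\eta>0$ and an integer $i_0\ge2$. Choose a finite partition of $\mathbb R^d$ such that the map $q$ sending each cell to its $\Gamma$-centroid satisfies $\|q(\zeta)-\zeta\|_2\le\eta$ for $\zeta\sim\Gamma$. Apply Lemma 4.1. Below, $o(1)$ tends to zero as $\gamma\to0$ and $n\to\infty$, uniformly over schemes, with $q$ and $i_0$ fixed.

For an integer interval $I=[t,t+l]$, put $W_I=(Y_{t+l}-Y_t)/\sqrt l$ and $V_I=q(W_I)$. Primes denote the same quantities for the Gaussian sequence of Lemma 4.1(a). By Fano's inequality, replacing $V_I$ by $V_I'$ changes its mutual information with any variable by $o(1)$.

By Jensen's inequality, $V_I'$ is sub-Gaussian with constant one. The variational formula for relative entropy then gives $\|\mathbb E[V_I'\mid S]\|_2^2\le2\mathsf I(V_I';S)$ for any variable $S$. Consequently,
$$\|\mathbb E[W_I'\mid S]\|_2\le\sqrt{2\,\mathsf I(V_I;S)}+\eta+o(1). \tag{5.1}$$

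Let $j_*=\lfloor\frac12\log_2n\rfloor$. Write $\operatorname{av}$ for the average over integers $t\in[4\sqrt n,n-4\sqrt n]$. A shift of $t$ by at most $2\sqrt n$ changes the average of a bounded quantity by $o(1)$. For $0\le j<j_*$ and $l=2^j$, define
$$\iota_j=\operatorname{av}\,\mathsf I\big(V_{[t,t+l]};S_{t-l},S_{t+2l}\big).$$

(I) *Upper bound on the information.* The chain rule and two shifts give
$$\iota_j=\operatorname{av}\mathsf I\big(V_{[t+l,t+2l]};S_t\big)+\operatorname{av}\mathsf I\big(V_{[t-2l,t-l]};S_t\mid S_{t-3l}\big)+o(1).$$
The variables $V'_{[t+l,t+2l]}$ for different $j$ are independent, so the first terms sum to at most $\log N+j_*o(1)$. By the Markov property,
$$\mathsf I\big(V_{[t-2l,t-l]};S_t\mid S_{t-3l}\big)\le\mathsf I(S_{t-l};S_t\mid S_{t-3l})\le\mathsf H(S_t\mid S_{t-4l})-\mathsf H(S_t\mid S_{t-l}).$$
These bounds telescope to at most $2\log N$. Hence
$$\sum_{j<j_*}\iota_j\le3\log N+j_*\,o(1). \tag{5.2}$$

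(II) *Lower bound at every scale.* Let $I=[t,t+l]$ with $l=2^j$ and $i_0\le j\le j_*$. Put $B_I=(\beta_{t+l}-\beta_t)/\sqrt l$. By (4.2), $\operatorname{av}\mathbb E|B_I-W_I|^2\le d-\kappa^*+o(1)$.

For $L=\gamma^{-1/4}$, we have $\|\pi_LW_I-W_I'\|_2=o(1)$. Since $\pi_L$ is a contraction, $\operatorname{av}\mathbb E|\pi_LB_I-W_I'|^2\le d-\kappa^*+o(1)$. The variable $\pi_LB_I$ is a function of the two endpoint states, and $\mathbb E|W_I'|^2=d$. Therefore
$$\operatorname{av}\|\mathbb E[W_I'\mid S_t,S_{t+l}]\|_2^2\ge\kappa^*-o(1).$$

Split $I$ into the intervals $t+[2^{-i}l,2^{1-i}l]$ for $2\le i\le i_0$, their mirror images, and two end pieces of length $2^{-i_0}l$. Except for the end pieces, the concentric triple of each piece lies in $I$. By the Markov property, the endpoint states of $I$ carry no more information about that piece than the endpoint states of its triple. Applying (5.1) and Minkowski's inequality gives
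$$\sqrt{\kappa^*}\le2\sum_{i=2}^{i_0}2^{-i/2}\sqrt{2\iota_{j-i}}+4\eta+2^{1-i_0/2}\sqrt d+o(1).$$
Average over $j$, and use concavity of the square root and (5.2):
$$\sqrt{\kappa^*}\le(2+\sqrt2)\sqrt{\frac{6\log N}{j_*-i_0+1}}+4\eta+2^{1-i_0/2}\sqrt d+o(1).$$
Since $12(2+\sqrt2)^2\log2<97$, the theorem follows by taking $\eta$ small and $i_0$ large, and then $\gamma$ small and $n_0$ large. $\square$

**Corollary 5.2.** *Take the data of Theorem 5.1. Suppose that a system (1.1), of any size and with any matrices, preserves the nonnegative orthant, and that $\mathbf U(0)\ge0$. Then, for all probability densities $\varphi_s$, the output $\sum_s\mathbf U_s(T)\varphi_s$ has error greater than $\varepsilon_0$.*

**Proof.** For every $n$, the fundamental matrices over the $n$ steps form a positive scheme with the same size and the same output. The mass of $\mathbf U(0)$ is absorbed into $\mathbf P_1$. Let $n\to\infty$ in Theorem 5.1. $\square$

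### 5.2 Thinning the counter

We now remove most states of Algorithm 1 and increase the weights of the others. Throughout this subsection, counters are measured in units of $\sqrt\delta$. The sign $\pm$ is $+$ when $k$ lies in the first half of its block and $-$ otherwise. Put
$$R=n^{1/10},\qquad j_*=\lfloor\tfrac1{20}\log_2n\rfloor,\qquad\operatorname{osc}_j(k)=\max_{0\le i\le4^j}|z_{k\pm i}-z_k|.$$

**Lemma 5.3.** *Let $r\ge3$, $\nu>0$ and $\sigma\le\sqrt\nu/3$. Consider the times $n_i\le k<n_{i+1}$ of one block of Algorithm 1, ignoring absorption, and let $n\to\infty$ with $m$ and $\sigma$ fixed.*

*(a) Let $z,z'$ be two counters with the same $y$ and the same label $(X,J)$, and otherwise independent. There is $c_1=c_1(r,\nu)>0$ such that*
$$\widetilde{\mathbb E}\exp\Big(\sum_k\frac{c_1}{1+|z_k-z_k'|^2}\Big)\le C,\qquad\widetilde{\mathbb P}\big(\min_k|z_k-z_k'|\le2R\big)\to0.$$

*(b) There is $C_0=C_0(r)$ such that, with probability tending to one,*
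$$\sum_{j=1}^{j_*}4^{-j}\operatorname{osc}_j(k)^2\le C_0j_*\qquad\text{for all }k. \tag{5.3}$$

The proof is in Appendix B. Part (a) is a form of Hardy's inequality and requires $r\ge3$.

**Theorem 5.4.** *Let Assumption 2.1 and (3.1) hold with $r\ge3$ and $\nu>0$. There is $\alpha=\alpha(r,\nu)>0$ such that, for all $u_0$, $T$, $\varepsilon>0$ and all small $\delta$, some positive scheme satisfies*
$$N\le C\delta^{-r/2+\alpha},\qquad\mathrm{Err}\le\varepsilon+2p_{\mathcal D}.$$

**Proof.** Start from the scheme of Theorem 3.3 and discard $\dagger$, setting $\hat Z=0$ on absorbed paths. The proof of that theorem shows that these paths carry vanishing mass as $\sigma,\delta\to0$. We may therefore fix $m$ and $\sigma\le\sqrt\nu/3$ so that the error is at most $\varepsilon/2+2p_{\mathcal D}$ for all small $\delta$.

(I) *Random obstacles.* For each time $k<n$ and each label $(X,J)$, take an independent Poisson process of balls in $\mathbb R^r$. The centers $x$ and radii $t\in[1,R]$ have intensity $\lambda t^{-r-3}dx\,dt$, with $\lambda\le1$ chosen below. Let $\lambda_0$ be the mean number of balls containing a given point.

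Give the state $(X,J,z)$ at time $k$ weight $0$ if $z$ is covered, and weight $e^{\lambda_0}$ otherwise. Multiply the corresponding row of $\mathbf P_k$, or entry of $\mathbf U_0$, by this weight. Every path of states is then multiplied by a factor $\Omega$ whose mean over the obstacles is one.

For two paths, the mean of $\Omega\Omega'$ is $e^{\mathcal O}$. Here $\mathcal O$ is the sum, over times with equal labels, of the mean number of balls containing both $z_k$ and $z_k'$. This number vanishes if $|z_k-z_k'|>2R$, and it is at most
$$C\lambda\int_{\max(1,|z_k-z_k'|/2)}^\infty t^{-3}dt\le\frac{C_r\lambda}{1+|z_k-z_k'|^2}.$$
Fix $\lambda=\min(1,c_1/(4C_r))$. Run two copies of the fine chain with the same $y$, and apply Lemma 5.3(a) conditionally on the past, block by block. This gives $\widetilde{\mathbb E}e^{4\mathcal O}\le C$ and $\widetilde{\mathbb P}(\mathcal O>0)\to0$.

Consider the change in any entry of $\mathbf U_n$. Its mean square, over $y$ and the obstacles, is at most
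$$\widetilde{\mathbb E}\big[\hat Z\hat Z'(e^{\mathcal O}-1)\big]\le\big(\widetilde{\mathbb E}\hat Z^4\big)^{1/2}\big(\widetilde{\mathbb E}e^{4\mathcal O}\big)^{1/4}\,\widetilde{\mathbb P}(\mathcal O>0)^{1/4}\to0.$$
The number of final states is independent of $n$. Hence the mean $L^1$ change in the output tends to zero.

(II) *Deleting states.* Fix a state $(X,J,z)$ at a time $k<n$. For $1\le j\le j_*$, consider the obstacles with this label at the times $k\pm i$, $4^{j-1}<i\le4^j$. Let $R_j$ be the largest radius of a ball centered at $z$ that lies in one of these obstacles, with $R_j=0$ if there is none. Keep the state only if
$$\sum_{j=1}^{j_*}4^{-j}R_j^2\le C_0j_*.$$
A path with $\Omega>0$ through this state avoids all obstacles, so $\operatorname{osc}_j(k)\ge R_j$ for every $j$. If the state is deleted, the path therefore violates (5.3). Since $\Omega$ has mean one, the mean mass removed by all deletions is at most $\widetilde{\mathbb E}[\hat Z;\text{(5.3) fails in some block}]$. This tends to zero by Lemma 5.3(b) and the Cauchy–Schwarz inequality.

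(III) *Counting the remaining states.* For $1\le t\le R/4$, the mean number of obstacles at one time that contain a given ball of radius $t$ is at least $c_r\lambda t^{-2}$. To see this, count only radii in $[2t,4t]$. Consequently, for fixed $A_1$ and large $n$,
$$\mathbb P(4^{-j}R_j^2\ge s)\ge c\lambda/s\qquad(1\le s\le A_1,\ 1\le j\le j_*).$$
The variables $\min(4^{-j}R_j^2,A_1)$ are independent, because they involve disjoint sets of times. Each has mean at least $c\lambda\log A_1$. Choose $A_1=A_1(r,\nu)$ so that this is at least $2C_0$. By Hoeffding's inequality, a state is kept with probability at most
$$\exp(-2C_0^2j_*/A_1^2)\le Cn^{-\alpha}$$
for some $\alpha=\alpha(r,\nu)\in(0,1/20]$.

At a fixed time, the decisions for two states at distance greater than $2R$ are independent. The number of kept states thus has mean at most $Cn^{r/2-\alpha}$ and variance at most $Cn^{r/2}R^r$. By Chebyshev's inequality, it exceeds its mean by $n^{r/2-\alpha}$ with probability at most $Cn^{-2r/5+2\alpha}\le Cn^{-11/10}$. A union bound covers all $n$ times.

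For large $n$, some realization of the obstacles therefore keeps $O(n^{r/2-\alpha})$ states at every time and adds at most $\varepsilon/2$ to the error. Fix this realization, renumber the kept states at each time, and absorb the mass of $\mathbf U_0$ into $\mathbf P_1$. $\square$

**Remark 5.5.** Suppose that $\bar\kappa>2$ is not an integer and $r=\lceil\bar\kappa\rceil$. Then (3.1) holds on every cube with some $\nu>0$, so Theorem 4.4 is false without stability. If $\rho\rho^\top\le\Lambda\,GG^\top$ everywhere for a constant $\Lambda$, as under the assumptions of [1], then $\nu$ and $\alpha$ can be chosen independently of the cube, and hence of the accuracy.

## 6 Examples

### 6.1 Cubic sensor example

The cubic sensor of [1] has $G=I/\sqrt5$ and $\rho=\sqrt2\,I/5$, so $\kappa\equiv2d/7$. The table lists the exact order from Theorem 4.4 in the dimensions tested there.

| $d$ | $\kappa$ | Grid of width $\sqrt\delta$ | Optimal stable positive scheme |
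|---|---|---|---|
| 5 | $10/7$ | $\delta^{-5/2}$ | $\delta^{-1}$ |
| 7 | $2$ | $\delta^{-7/2}$ | $\delta^{-1}$ |
| 9 | $18/7$ | $\delta^{-9/2}$ | $\delta^{-3/2}$ |

For $d=9$, condition (3.1) holds with $r=3$ and $\nu=1/6$. Unstable positive schemes therefore attain every fixed accuracy with $O(\delta^{-3/2+\alpha})$ unknowns, for a single $\alpha>0$.

### 6.2 Multi-mode example

The four-dimensional example of [1] has $GG^\top=\frac3{10}I$ and $\rho\rho^\top=\operatorname{diag}(x_j^2/250)$. On its computational cube $\mathcal D=[-4.5,4.5]^4$,
$$\kappa(x)=\sum_{j=1}^4\frac{x_j^2}{75+x_j^2}\le\frac{108}{127}<1.$$
Thus $O(\delta^{-1/2})$ unknowns give error at most $\varepsilon+2p_{\mathcal D}$. By Theorem 4.3, uniformly stable positive schemes with small error need this order for data (4.1) at any nonzero $x^*\in\mathcal D$.

## 7 Conclusions

With correlated noise, positivity ties the number of unknowns of a linear scheme to its time step. For stable schemes at a small fixed tolerance, the worst-case exponent is exactly $\lceil\bar\kappa\rceil/2$. It depends on the total strength of the correlation, and can be far below half the rank of $\rho$. Without stability, the worst-case exponent is still at least $\bar\kappa/100$. It drops strictly below $\lceil\bar\kappa\rceil/2$ at each fixed accuracy when $\bar\kappa>2$ is not an integer.

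We have not determined the exact exponent without stability, or whether stability matters when $\bar\kappa\le2$. The dependence of the constants on the tolerance also remains open.

## Appendix A. Proof of Lemma 4.1

Let $L\ge1$ be large, depending only on $d$ and $\gamma$. Put
$$\varepsilon_0=e^{-L},\qquad\theta=2d\,e^{-L^2/(8d)}+3\varepsilon_0.$$
We require in particular that $7\theta\le\gamma$.

(I) *The model at short times.* Write $a,G,\rho$ for their values at $x^*$, and define
$$\hat g(x)=\pi_L\big(\rho^\top a^{-1}(x-x^*)/\sqrt T\big),\qquad F(y,x)=|\hat g(x)-y_T/\sqrt T|^2.$$
Let $T\to0$, uniformly over initial densities satisfying (4.1). With probability tending to one, the signal stays within distance one of $x^*$, where $h$ is bounded. Girsanov's theorem then gives $\|\operatorname{Law}(y)-\mathsf W\|\to0$.

By continuity of the coefficients, $(x_T-x^*,y_T)/\sqrt T$ converges in law to $(Gv_1+\rho w_1,w_1)$. The regression matrix of $w_1$ on $Gv_1+\rho w_1$ is $\rho^\top a^{-1}$, and the residual has second moment $d-\kappa^*$. Applying $\pi_L$ to the regression adds at most $\mathbb E(|w_1|-L)_+^2$. Hence, for large $L$ and then small $T_0$,
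$$\|\operatorname{Law}(y)-\mathsf W\|\le\varepsilon_0,\qquad\mathbb E\min\big(F(y,x_T),L^5\big)\le d-\kappa^*+\gamma/2. \tag{A.1}$$

(II) *The path measure.* On sequences $(S_0,\mathbf y_1,S_1,\dots,\mathbf y_n,S_n,X)$, define
$$\mathsf M=\mathbf U_0(s_0)\prod_{k=1}^n\Big(\mathbf P_k(\mathbf y_k)(s_k,s_{k-1})\,\mathsf W(d\mathbf y_k)\Big)\,\varphi_{s_n}(x)\,dx.$$
Its $(y,X)$-marginal is $\hat u\,\mathsf W(dy)dx$, so its mass is within $\varepsilon_0$ of one. Let $\mathsf Q_0$ be its normalization. Under $\mathsf Q_0$, the law of $(y,X)$ is within $2\varepsilon_0$ of that of $(y,x_T)$. The product form implies that past and future are conditionally independent given each $S_k$. Set $\xi_k=\Delta y_k/\sqrt\delta$, so that $Y_n/\sqrt n=y_T/\sqrt T$.

(III) *Removing heavy tails.* Let $A_k$ be the event that $|Y_j-Y_k|>L\sqrt n$ for some $j\ge k$. The Gaussian maximal inequality and (A.1) give $\mathsf Q_0(\bigcup_kA_k)\le\theta$.

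Call $(k,s)$ *bad* if $\mathsf Q_0(A_k\mid S_k=s)>1/2$. By the Markov property at the first bad pair, a bad pair is visited with probability at most $2\theta$. Let $\mathcal G$ be the event that no bad pair is visited and $|\xi_k|\le L\sqrt n$ for all $k$. Then $\mathsf Q_0(\mathcal G^c)\le3\theta$.

The measure $\mathsf Q=\mathsf Q_0(\cdot\mid\mathcal G)$ still has product form, so it defines a hidden chain. Since $\|\mathsf Q-\mathsf Q_0\|\le6\theta$, its $(y,X)$-marginal is within $7\theta$ of the true law, and its $y$-marginal is within $7\theta$ of $\mathsf W$. This proves (a).

Consider the successive times at which $Y$ has moved by more than $L\sqrt n$ since the previous such time, starting from time zero. From a pair that is not bad, another such move has conditional probability at most $1/2$. On $\mathcal G$, each move has length at most $2L\sqrt n$. Iterating as in the John–Nirenberg inequality,
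$$\mathsf Q_0\big(\mathcal G,\ |Y_n|>2iL\sqrt n\big)\le2^{-i}\qquad(i\ge1).$$
Thus $\mathbb E_{\mathsf Q}F^2\le CL^4$ with an absolute constant. Using $F\le\min(F,L^5)+F^2/L^5$ and (A.1),
$$\mathbb E_{\mathsf Q}F\le d-\kappa^*+\gamma/2+7\theta L^5+C/L\le d-\kappa^*+\gamma$$
for large $L$. Given $S_n$, the variable $X$ is independent of $Y_n$. Jensen's inequality therefore proves (b) with $g(S_n)=\sqrt n\,\mathbb E_{\mathsf Q}[\hat g(X)\mid S_n]$.

(IV) *Stability.* Define a probability measure $\mathsf R$ as follows. Draw $S_0$ from $\mathbf U_0$. At each step, draw an independent Wiener piece $\mathbf y_k$, and draw $S_k$ from the normalized column $S_{k-1}$ of $\mathbf P_k(\mathbf y_k)$. If the column is zero, choose $S_k$ arbitrarily. Finally, draw $X$ from $\varphi_{S_n}$.

Then $\mathsf M=Z\,\mathsf R$, where $Z$ is the product of the column sums encountered. By (2.5), $\mathbb E_{\mathsf R}Z^2\le e^{KT}$. Since $\mathsf M(\mathcal G)\ge(1-\varepsilon_0)(1-3\theta)\ge1/2$, Jensen's inequality gives
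$$\mathrm{KL}(\mathsf Q\|\mathsf R)\le\log\mathbb E_{\mathsf R}\big(d\mathsf Q/d\mathsf R\big)^2\le KT+\log4.$$
Under $\mathsf R$, the conditional law of $\xi_k$ given the past is $\Gamma$. The chain rule and data processing yield $\sum_{k,s}p_{k,s}\mathrm{KL}(\Gamma_{k,s}\|\Gamma)\le KT+\log4$. Talagrand's inequality now gives (c). $\square$

## Appendix B. Proof of Lemma 5.3

(a) Count time from the start of the block, and let $n'$ be its length. The difference $D_k=z_k-z_k'$ is a random walk whose steps have independent, identically distributed, symmetric coordinates. Each coordinate is within $\sigma$ of an $N(0,2\nu)$ variable. Its variance is therefore at least $\nu$, and each of its moments is bounded independently of $\sigma$.

For $A\ge1$, let $F(x)=(A+|x|^2)^{-1/4}$. Since $r\ge3$, its Laplacian satisfies
$$\Delta F(x)=-\tfrac12(A+|x|^2)^{-9/4}\big(r(A+|x|^2)-\tfrac52|x|^2\big)\le-\tfrac14(A+|x|^2)^{-5/4}.$$
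The third derivatives of $F$ are bounded by $C_r(A+|x|^2)^{-7/4}$. To control the Taylor remainder, use
$$(A+|x+e|^2)^{-1}\le2(1+|e|^2)(A+|x|^2)^{-1}.$$
For $A=A(r,\nu)$ large and $c_1=\nu/(32A)$, we obtain
$$\widetilde{\mathbb E}F(x+D_1-D_0)\le F(x)\Big(1-\frac{\nu}{8(A+|x|^2)}+\frac{C_r}{(A+|x|^2)^{3/2}}\Big)\le F(x)\exp\Big(-\frac{2c_1}{1+|x|^2}\Big).$$
Hence $F(D_k)e^{2\Sigma_k}$ is a supermartingale, where $\Sigma_k=\sum_{i<k}c_1/(1+|D_i|^2)$.

The initial counters are independent and uniform on a lattice cube whose side has order $\sqrt n$, so $\widetilde{\mathbb E}F(D_0)\le Cn^{-1/4}$. Also $\widetilde{\mathbb E}|D_{n'}|^2\le Cn$, so $\widetilde{\mathbb E}[1/F(D_{n'})]\le Cn^{1/4}$. The Cauchy–Schwarz inequality gives
$$\widetilde{\mathbb E}e^{\Sigma_{n'}}\le\big(\widetilde{\mathbb E}F(D_0)\;\widetilde{\mathbb E}[1/F(D_{n'})]\big)^{1/2}\le C.$$
The maximal inequality for the supermartingale $F(D_k)$ bounds the probability of $\min_k|D_k|\le2R$ by $Cn^{-1/4}R^{1/2}$, which tends to zero.

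(b) The steps of $z$ are independent, symmetric and sub-Gaussian, with a constant depending only on $r$. Fix $k$, and put
$$\omega_0=|z_{k\pm1}-z_k|,\qquad\omega_j=2^{-j}\max_{4^{j-1}\le i\le4^j}|z_{k\pm i}-z_{k\pm4^{j-1}}|\quad(j\ge1).$$
These variables are independent. By Lévy's maximal inequality, $\widetilde{\mathbb E}e^{c\omega_j^2}\le2$ for some $c=c(r)>0$.

Since $2^{-j}\operatorname{osc}_j(k)\le\sum_{i\le j}2^{i-j}\omega_i$, Young's convolution inequality gives
$$\sum_{j=1}^{j_*}4^{-j}\operatorname{osc}_j(k)^2\le4\sum_{j=0}^{j_*}\omega_j^2.$$
Thus (5.3) fails at time $k$ with probability at most $2^{j_*+1}e^{-cC_0j_*/4}$. For large $C_0=C_0(r)$ and large $n$, this is at most $n^{-2}$. A union bound over $k$ completes the proof. $\square$
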